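# Connection Probability Estimation in Multi-layer Networks with Partially Overlapping Node Sets via Self-Correcting Neighborhood Smoothing

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study connection probability estimation under a Lipschitz multi-layer graphon when every layer has its own node set. For one network with $n$ nodes, the minimax rate is $\log n/n$, while the best known polynomial-time rate is $n^{-2/3}$. We show that small overlaps can carry the accuracy of one large layer to all the others, so that this computational gap shrinks or vanishes even when no node belongs to more than two layers. The attainable rate is given by a widest path in the graph of overlaps. Our main algorithm is an iterative neighborhood smoother that corrects its own errors. Under a norm equivalence condition, and without any separation between nodes, its error does not grow with the length of the path, down to the level $n^{-4/5+o(1)}$. A second algorithm needs only the Lipschitz condition and reaches the minimax rate, up to logarithms, along paths of logarithmic length. When each layer meets few others, we prove a matching lower bound for low-degree polynomials that are told every relevant latent position beyond the bottleneck.

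*Key words and phrases:* Computational limits, graphon estimation, multi-layer networks, neighborhood smoothing, overlapping node sets.

## 1. Introduction

The layers of a multi-layer network rarely share all their nodes. Platforms have different users, commodities are traded by different countries, and panels replace their members from one wave to the next. A basic question is how much overlap one layer needs in order to benefit from another, and how far the benefit can travel.

For a Lipschitz graphon this question is largely computational. A single layer with $n$ nodes already permits mean squared error $\log n/n$ (Gao, Lu and Zhou, 2015), but the known estimators with this guarantee take exponential time. Singular value thresholding gives $n^{-2/3}$ (Chatterjee, 2015; Xu, 2018), and Luo and Gao (2024) give low-degree evidence that a gap is unavoidable.

Existing multi-layer methods fall into two groups. The first assumes a common node set. He et al. (2026) extend the neighborhood smoothing of Zhang, Levina and Zhu (2017) to this setting, and Song and Olhede (2026) develop a joint histogram. Guo et al. (2026), building on Qin, Yu and Li (2021), iterate the smoothing and state the rate $\log n/n$ for $K\gtrsim n$ layers under a separation condition. They leave partially overlapping node sets open. The second group allows the node sets to differ. Sogan and Rebafka (2026) pool networks without common nodes, Jalan et al. (2024) transfer information from one source network to one target, and Zheng and Tang (2024) align chains of overlapping low-rank matrices. To our knowledge, no earlier work determines how the efficiently attainable rate depends on the pattern of overlaps.

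The difficulty is the accumulation of error. Using well-estimated shared nodes to locate the other nodes of the next layer typically multiplies the error by a constant. After logarithmically many layers nothing is left. Separation would prevent this by making the labels exact, but a continuous graphon has no separation.

Our contributions are as follows.

- **Propagation over any distance.** We construct a smoother whose error bound is the same after each layer as before it (Theorem 1). The key observation is that refining a partition of the nodes can be hard only at scales where the number of node types jumps. There are few such scales, and at any other scale a local spectral step reduces the error by a large constant factor.
- **The minimax rate in polynomial time.** For every Lipschitz graphon, a relabeling iteration accumulates error additively (Theorem 2). It finds good paths without knowing the layer positions.
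- **A widest-path law.** Lower bounds show that the size of the source, the smallest overlap and the heterogeneity along the path together determine the rate (Theorem 3 and Corollary 1).

Propagation from a seed is the idea behind spatial coupling in coding theory (Kudekar, Richardson and Urbanke, 2011). It is also used in geometric block models (Abbe, Baccelli and Sankararaman, 2021; Gaudio, Niu and Wei, 2024). Zhang, Moore and Zdeborová (2014) studied the effect of revealed labels on hard block models. These works concern parametric models with discrete labels, whereas our graphon is unknown and continuous. Our choice of scale is a ball-growing argument in the style of Awerbuch and Peleg (1990).

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Notation and model

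There are $N\ge3$ nodes and $K$ layers. Layer $k$ has a fixed, known node set $V_k\subset[N]$ of size $n_k$ and a fixed position $\eta_k\in[0,1]$. Random layer positions are covered by conditioning. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$, and put
$$
P^k_{ij}=f_k(\xi_i,\xi_j),\qquad f_k(x,y)=f(x,y,\eta_k),\qquad i,j\in V_k .
$$
Here $f:[0,1]^3\to[0,1]$ is symmetric in its first two arguments. Given $\xi$, the edges $A^k_{ij}=A^k_{ji}$, $i<j$, are independent Bernoulli variables with means $P^k_{ij}$, and $A^k_{ii}=0$.

Write $\operatorname{rms}(M)$ for the root mean square of the entries of $M$, and $\|M\|$ for its operator norm. The loss in layer $k$ is $\operatorname{rms}^2(\widehat P^k-P^k)$, and the risk is its expectation. Let $\ell=\log(NK)$. "With high probability" means with probability at least $1-(NK)^{-2}$.

A *path to $k$* is a sequence $\pi=(k_0,\dots,k_T=k)$ of distinct layers with overlaps $s_t=|V_{k_{t-1}}\cap V_{k_t}|\ge1$. We allow $T=0$ and call $k_0$ the *source*. Define
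$$
s(\pi)=\min_t s_t,\qquad h(\pi)=\max_t|\eta_{k_t}-\eta_k|,\qquad m(\pi)=\min_{0<t<T}n_{k_t},
$$
where an empty minimum is $\infty$. The central quantities are
$$
\epsilon(\pi)=\max\Big\{n_{k_0}^{-2/3},\ \frac1{s(\pi)},\ h(\pi)^2\Big\},\qquad \epsilon_k=\min_{\pi\text{ to }k}\epsilon(\pi). \tag{2.1}
$$

Let $Q^k$ be obtained from $A^k$ by discarding the singular values below $C\sqrt{n_k+\ell}$ and clipping the entries to $[0,1]$. Below, "$q$-means" refers to any polynomial-time constant-factor approximation to clustering with at most $q$ classes, such as that of Kanungo et al. (2004).

### 2.2 Self-correcting neighborhood smoothing

Fix a path $\pi$. If $T=0$, output $Q^k$. Otherwise choose *anchor sets* $U_t\subset V_{k_{t-1}}\cap V_{k_t}$ of size $u=\lfloor s(\pi)/10\rfloor$, with consecutive sets disjoint, and put $U_0=\emptyset$. In each layer $k_t$ with $t<T$, choose four disjoint sets $W_1,\dots,W_4$ of size $m=\lfloor n_{k_t}/5\rfloor$ that avoid $U_t\cup U_{t+1}$. These choices depend only on the node sets.

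Let $L$ and $\kappa$ be the constants of Assumptions 1 and 2 below. Put $c_0=10\kappa+1$ and $c_1=2c_0+L$. Let $c_3$ and $\Gamma$ be large constants depending on $(L,\kappa)$, with $\Gamma$ a power of two, and set
$$
J=\lceil\sqrt\ell\,\rceil,\qquad \Lambda=\big\lceil\exp\{\Gamma^2(\ell+\log L)/J\}\big\rceil .
$$
Layer $k_t$ receives a matrix $Q$ indexed by $U_t\times U_t$ and passes on a matrix $Q'$ indexed by $U_{t+1}\times U_{t+1}$.

**Algorithm 1.** For each scale $r=2^{-j}$, $0\le j\le\log_2N$, process the layers $t=0,\dots,T-1$ in order, with $A=A^{k_t}$. For $t=0$, perform Steps 0, 3 and 4. For $t\ge1$, perform Steps 1–4.

0. *Start.* With $q=\lceil m^{1/3}\rceil$, partition $W_1$ by applying $q$-means to the rows of the best rank-$q$ approximation of $A_{W_1W_2}$.

1. *Match.* Choose a maximal set $U'\subset U_t$ whose rows in $Q$ are pairwise more than $c_1r$ apart in rms. For $i\in W_1$, let $z_i$ minimize $\sum_{j\in U_t}(A_{ij}-Q_{aj})^2$ over $a\in U'$. The fibers of $z$ are called *cells*.

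2. *Split.* For each cell $B$ with $|B|\ge2$, let $Y=A_{BW_2}$. Form $S$ from $YY^\top$ by replacing each diagonal entry with a fixed off-diagonal entry of the same row. With $H=I-\mathbf 1\mathbf 1^\top/|B|$, put
$$
\tau_B=c_3\big(\sqrt{m|B|\ell}+r|B|\sqrt{m\ell}+mr\big),\qquad \widehat G=(HSH-\tau_BI)_+ ,
$$
where $(\cdot)_+$ replaces negative eigenvalues by zero. Split $B$ by applying $\Lambda$-means to the rows of $\widehat G^{1/2}$. This gives a partition of $W_1$ into *classes*.

3. *Compare.* Let $M_{jj'}=1/(|c|-1)$ if $j\ne j'$ lie in the same class $c$, and $M_{jj'}=0$ otherwise. For $a\in U_{t+1}$ and $a'\in W_3\cup W_4$, put
$$
\hat d^2(a,a')=\frac1m\sum_{j,j'\in W_1}M_{jj'}(A_{aj}-A_{a'j})(A_{aj'}-A_{a'j'}).
$$

4. *Smooth.* Let $\mathcal N_p(a)=\{a'\in W_p:\hat d^2(a,a')\le r^2\}$ for $p=3,4$. Let $Q'_{ab}$ be the average of $A$ over $\mathcal N_3(a)\times\mathcal N_4(b)$, or zero if this set is empty.

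In the last layer, compute $z_i$ as in Step 1 for every $i\in V_k$ and form the candidate $(Q_{z_iz_j})_{i,j\in V_k}$. Output the candidate, over all scales, that is closest to $A^k$ in Frobenius norm. If $u=0$, output zero.

### 2.3 Iterative relabeling

The second algorithm uses the nodes of a source layer $o$ as labels and keeps $Q=Q^o$ fixed. Let $U,V\subset V_v$ and let $\beta:U\to V_o$ be a labeling. To *relabel $V$ from $(U,\beta)$ in layer $v$* is to set
$$
\alpha_i\in\arg\min_{a\in V_o}\sum_{j\in U}(A^v_{ij}-Q_{a\beta_j})^2,\qquad i\in V .
$$
Write $Q_{\alpha\beta}$ for the matrix $(Q_{\alpha_i\beta_j})$.

**Algorithm 2.** For each source $o$, every other layer stores a pair of labelings of its nodes, initially empty. Repeat the following for $K$ rounds. In each round, go through all ordered pairs of distinct layers $(w,v)$ such that $v\neq o$, $U=V_w\cap V_v\ne\emptyset$, and either $w=o$ or $w$ has a stored pair.

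1. If $w=o$, label $U$ by the identity. Otherwise relabel $U$ in layer $w$ from the second labeling stored there.
2. In layer $v$, relabel $V_v$ from $U$ to get $\beta$. Then relabel $V_v$ from $(V_v,\beta)$ to get $\alpha$.
3. Store $(\alpha,\beta)$ at $v$ if nothing is stored there, or if it lowers $\|A^v-Q_{\alpha\beta}\|_F$.

For layer $k$, take the stored fit closest to $A^k$ over all sources $o\ne k$. Project it onto the rms ball of radius $\delta_k=C(\ell/n_k)^{1/3}$ around $Q^k$, and clip to $[0,1]$. If no fit is stored, output $Q^k$.

Both algorithms run in time polynomial in $N$ and $K$.

## 3. Theoretical Properties

**Assumption 1.** The function $f$ is $L$-Lipschitz in each argument, where $L\ge1$.

This is the condition of He et al. (2026) and Guo et al. (2026) with a single piece. For the target layer $k$, define the pseudometric
$$
d(x,x')=\|f_k(x,\cdot)-f_k(x',\cdot)\|_{L^2[0,1]} .
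$$

**Assumption 2.** For some $\kappa\ge1$, $|f_k(x,y)-f_k(x',y)|\le\kappa\,d(x,x')$ for all $x,x',y$.

Assumption 2 says that two nodes cannot differ only through a small set of partners. It allows nodes to be arbitrarily close and does not bound the rank. Every continuous graphon of finite rank satisfies it for some $\kappa$, by equivalence of norms. The hard instances in Theorem 3 satisfy it with $\kappa=3$.

**Theorem 1.** *Under Assumptions 1 and 2, for every path $\pi$ to $k$, Algorithm 1 satisfies with high probability*
$$
\operatorname{rms}^2(\widehat P^k-P^k)\le e^{C\sqrt\ell}\,\big\{\epsilon(\pi)+m(\pi)^{-4/5}\big\},
$$
*where $C$ depends only on $L$ and $\kappa$.*

The prefactor is $(NK)^{o(1)}$, and the length $T$ does not appear. Heterogeneity enters through the largest deviation $h(\pi)$, although the total variation of $\eta$ along the path may be much larger. The next result removes Assumption 2 and the term $m(\pi)^{-4/5}$, at the price of a dependence on $T$.

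**Theorem 2.** *Under Assumption 1, Algorithm 2 satisfies with high probability, simultaneously for all $k$,*
$$
\operatorname{rms}(\widehat P^k-P^k)\le C\min_{\pi\text{ to }k}\Big\{\Big(\frac{\ell}{n_{k_0}}\Big)^{1/3}+\sum_{t=1}^T\Big(\sqrt{\frac{\ell}{s_t}}+|\eta_{k_t}-\eta_{k_{t-1}}|\Big)\Big\},
$$
*where $C$ depends only on $L$. In particular, the loss is at most $C\ell\min_\pi(T+1)^2\epsilon(\pi)$.*

We turn to lower bounds. The *overlap graph* joins two layers when their node sets intersect. Let $\Delta$ be the largest number of layers that a layer meets, counting itself. A *degree-$D$ estimator* is one whose entries are polynomials of degree at most $D\geq1$ in the edges of all layers. Its coefficients may depend on $f$, the node sets and the layer positions.

Put $\epsilon=\epsilon_k/2$, and call layer $v$ *near* if $|\eta_v-\eta_k|^2\le\epsilon$. Let $\mathcal L$ be the set of layers joined to $k$ by a path of near layers with all overlaps at least $1/\epsilon$. Let $R$ be the set of nodes that belong to a near layer outside $\mathcal L$. These are the nodes beyond the bottleneck.

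**Theorem 3.** *There is a universal $c>0$ such that, in each case below, the supremum of the risk in layer $k$ over graphons satisfying Assumptions 1 and 2 with $L=1$ and $\kappa=3$ obeys the stated bound.*

*(a) Suppose $\epsilon_k\ge4\Delta/n_k$. For degree-$D$ estimators whose coefficients may also depend on $(\xi_i)_{i\in R}$, it is at least $c\,\epsilon_k/(\Delta^2D^4)$.*

*(b) Suppose $n_k\ge2$ and every layer within distance $D$ of $k$ in the overlap graph has at most $n$ nodes. For degree-$D$ estimators, it is at least $c\,n^{-2/3}/(\Delta^2D^4)$.*

*(c) Suppose $n_k\ge2$ and at least half of the nodes $i\in V_k$ satisfy $\sum_{v:\,i\in V_v}n_v\le n_*$. For arbitrary estimators, it is at least $c/n_*$.*

Combining the three theorems gives the widest-path law.

**Corollary 1.** *Suppose $\Delta\le(NK)^{o(1)}$ and $\epsilon_k\ge4\Delta/n_k$. Let $\pi$ attain (2.1), and suppose that either $T\le(NK)^{o(1)}$ or $\epsilon_k\ge m(\pi)^{-4/5}$. Consider the graphons satisfying Assumptions 1 and 2, with fixed $L\ge1$ and $\kappa\ge3$. Given $\pi$, the risk $\epsilon_k(NK)^{o(1)}$ is attained in polynomial time. The estimators of Theorem 3(a) with $D\le(NK)^{o(1)}$ have worst-case risk at least $\epsilon_k(NK)^{-o(1)}$. When $T\le(NK)^{o(1)}$, neither Assumption 2 nor knowledge of $\pi$ is needed.*

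Two designs illustrate these results. In both, the layers share one graphon and $K$ is at most polynomial in $n$. The first layer has $n^{3/2}$ nodes, the others have $n$, and no node belongs to more than two layers.

*A rotating panel.* Let consecutive layers share $s\le n^{4/5}$ nodes. For every $k\ge2$, the rate in Corollary 1 is $\min(n^{-2/3},1/s)$. Thus overlaps below $n^{2/3}$ bring no gain. Larger overlaps help, and they help the last layer as much as the second, although the shared nodes are a vanishing fraction of each layer.

*A tree of layers.* Let the overlap graph be a balanced binary tree rooted at the first layer, with overlaps of $n/3$ nodes. Theorem 2 gives loss $O(\log^3n/n)$ in every layer. By Theorem 3(c), no estimator beats $c/n$ in the layers of size $n$. One large layer therefore closes the computational gap, up to logarithms, in polynomially many small ones.

The panel also explains the side information in Theorem 3(a). Take $s=n^{4/5}$ and $K=k=n$. By part (b), all polynomials of degree up to $n^{1/31}$ have worst-case risk polynomially larger than the $n^{-4/5+o(1)}$ of Algorithm 1. So the plain low-degree heuristic gives the wrong answer in this model, because a polynomial of small degree cannot reach a distant source. Koehler and Mossel (2022) exhibit a related failure on trees. Part (a) removes this weakness by revealing everything that propagation from beyond the bottleneck could supply. It is evidence of hardness, not a lower bound for all polynomial-time algorithms.

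## 4. Conclusion

When each layer meets few others, the efficiently attainable accuracy is governed by the widest path (2.1). Iterative neighborhood smoothing can preserve that accuracy over arbitrarily many layers without separation.

Several questions remain. We do not know whether Assumption 2 or the term $m(\pi)^{-4/5}$ can be removed from Theorem 1, so very long paths with overlaps above $n^{4/5}$ are not settled. Algorithm 1 takes its path as input, and finding the best path when the $\eta_k$ are latent is handled only by Algorithm 2. The upper bounds hold for every design, but they need not be sharp when $\Delta$ is large, since many layers can then be pooled. Finally, the constants are not optimized, and we report no numerical experiments.

## Supplementary Materials

Constants $c$ and $C$ may change from line to line. They depend only on $L$ and $\kappa$, and not on $\Gamma$ unless stated. Each concentration inequality is applied at level $e^{-C\ell}$ to polynomially many events, so all of them hold together with high probability.

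### S1. Preliminaries

Let $Z$ be a $b\times m$ matrix with independent centered entries bounded by a constant, where $b,\ell\le Cm$. Let $X$ be a fixed $b\times m$ matrix. Standard net arguments (Vershynin, 2018, Chapter 4) give
$$
\|Z\|\le C\sqrt m,\qquad \|XZ^\top\|\le C\|X\|\sqrt{b+\ell},\qquad \|ZZ^\top-\mathbb EZZ^\top\|\le C\sqrt{m(b+\ell)} . \tag{S.1}
$$

**Lemma 1.** *With high probability, $\operatorname{rms}(Q^k-P^k)\le\delta_k$ for all $k$.*

*Proof.* The claim is trivial if $n_k<\ell$. Otherwise the threshold $\tau=C\sqrt{n_k+\ell}$ exceeds $2\|A^k-P^k\|$. In that case Lemma 1 of Xu (2018) bounds the squared Frobenius error by $C\min_q\{q\tau^2+\sum_{j>q}\sigma_j^2(P^k)\}$. Rounding the $\xi_i$ to a grid of $q$ points shows that the sum is at most $L^2n_k^2/q^2$. Take $q=\lceil n_k^{1/3}\rceil$. Clipping can only reduce the error. ∎

**Lemma 2.** *Let $U,V\subset V_v$. Let $\mathcal M$ be a finite family of $V\times U$ matrices that is independent of $A^v$ given $\xi$. With high probability the following holds for every subfamily $\mathcal M'\subset\mathcal M$. If $\widehat M$ minimizes $\|A^v_{VU}-M\|_F$ over $\mathcal M'$, then*
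$$
\operatorname{rms}(\widehat M-P^v_{VU})\le\min_{M\in\mathcal M'}\operatorname{rms}(M-P^v_{VU})+C\sqrt{\frac{\log|\mathcal M|+\ell+|U\cap V|}{|U||V|}} .
$$

*Proof.* Write $P=P^v_{VU}$ and $E=A^v_{VU}-P$. Each edge occurs at most twice in $E$, and the diagonal entries have total square at most $|U\cap V|$. By Hoeffding's inequality and a union bound, $\langle E,M-M'\rangle\le\zeta\|M-M'\|_F$ for all $M,M'\in\mathcal M$, where $\zeta=C(\log|\mathcal M|+\ell+|U\cap V|)^{1/2}$. For $M\in\mathcal M'$,
$$
\|\widehat M-P\|_F^2-\|M-P\|_F^2\le2\langle E,\widehat M-M\rangle\le2\zeta\big(\|\widehat M-P\|_F+\|M-P\|_F\big).
$$
Divide by the last factor. ∎

The leading constant in Lemma 2 is one. This is essential for Theorem 2.

### S2. Proof of Theorem 1

Lemma 1 covers $T=0$, so let $T\ge1$. Let $r_0$ be the smallest power of two that is at least
$$
\max\Big\{h(\pi),\ \sqrt{\ell/s(\pi)},\ \sqrt\ell\,n_{k_0}^{-1/3},\ \Lambda\ell\,m(\pi)^{-2/5}\Big\}.
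$$
We prove that $\operatorname{rms}(\widehat P^k-P^k)\le C\Gamma^{2J}r_0$. This implies the theorem, because $\Gamma^{2J}$, $\Lambda$ and $\ell$ are at most $e^{C\sqrt\ell}$ once $\Gamma$ is fixed.

We may assume $\Gamma^{2J}r_0\le1$. Then $s(\pi)\ge\Gamma^4\ell$. In every layer of the path, $\ell/m\le C\ell/u\le Cr_0^2$. For $0<t<T$ we also have
$$
\frac{\Lambda\ell}{m\sqrt{r_0}}\le Cr_0^2,\qquad \Lambda\sqrt{\ell/m}\le Cr_0 . \tag{S.2}
$$

**A good scale.** Let $\mu(x,\rho)$ be the Lebesgue measure of $\{x':d(x,x')\le\rho\}$. Assumption 1 gives $\mu(x,\rho)\ge\min(\rho/L,1)$. Put $r_j=\Gamma^{2j}r_0$. Since $r_0\ge N^{-1/2}$, telescoping gives
$$
\sum_{j=1}^J\int_0^1\log\frac{\mu(x,\Gamma r_j)}{\mu(x,r_j/\Gamma)}\,dx\le\log(L/r_0)\le\ell+\log L .
$$
Choose the index with the smallest term, and write $r=r_j$. This scale is on the algorithm's grid, does not depend on $\xi$, and satisfies $\Gamma^2r_0\le r\le1$. Call $x$ *good* if
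$$
\mu(x,\Gamma r)\le\Lambda\,\mu(x,r/\Gamma).
$$
By Markov's inequality, the other points have measure at most $\Gamma^{-2}$. From now on we analyze the run at this scale.

**The latent positions.** Divide $[0,1]$ into intervals of length $r_0$. Since $ur_0\ge c\Gamma^2\ell$, Chernoff's inequality shows that each set $U_t$ and $W_p$ has between half and twice its expected number of points in every interval. By Hoeffding's inequality, the fraction of nodes in each $W_1$ that are not good is at most $\Gamma^{-2}+C\sqrt{\ell/m}\le C\Gamma^{-2}$. Condition on such a $\xi$, and write $d(i,i')=d(\xi_i,\xi_{i'})$.

Let $V$ be any of these sets and $v$ any layer on the path. Let $d_V(x,x')$ be the root mean square of $f_v(x,\xi_j)-f_v(x',\xi_j)$ over $j\in V$. Then
$$
\tfrac12d(x,x')-Cr_0\le d_V(x,x')\le2d(x,x')+Cr_0 . \tag{S.3}
$$
To see this, replace $f_v$ by $f_k$, and then replace $f_k(x,\cdot)$ by a step function on the intervals. Each replacement changes values by at most $Lr_0$. On step functions, the empirical and Lebesgue norms differ by a factor of at most $\sqrt2$.

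**The induction.** We show that the matrix received by layer $k_t$ satisfies
$$
\max_{a,b\in U_t}|Q_{ab}-f_k(\xi_a,\xi_b)|\le c_0r,\qquad t=1,\dots,T. \tag{S.4}
$$
This matrix depends only on earlier layers. Within a layer, the steps use disjoint blocks of edges. Hence, conditionally on all earlier steps, the edges used in a step are independent with their original means.

Define the cost of a partition of $W_1$ by
$$
\mathrm{cost}=\frac1m\sum_{\text{classes }c}\frac1{|c|}\sum_{j,j'\in c}d^2(j,j').
$$
We will show that Step 0, or Steps 1–2 given (S.4), produce $q$ classes with
$$
\mathrm{cost}\le Cr^2/\Gamma,\qquad \sqrt{q\ell}/m\le Cr_0^2,\qquad q/m\le Cr_0 . \tag{S.5}
$$
We then show that (S.5) implies (S.4) for the next layer.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on classes, and let $P=P^{k_t}$. The identity
$$
\|(I-\Pi)X\|_F^2=\sum_c\frac1{2|c|}\sum_{j,j'\in c}\|X_{j\cdot}-X_{j'\cdot}\|^2
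$$
and (S.3) give
$$
\mathrm{cost}\le C\big\{m^{-2}\|(I-\Pi)P_{W_1W_2}\|_F^2+r_0^2\big\}. \tag{S.6}
$$

**Step 0.** Let $X=P_{W_1W_2}$, let $Y=A_{W_1W_2}$, and let $\widetilde X$ be the best rank-$q$ approximation of $Y$. There is a matrix $X^*$ with at most $q$ distinct rows and $\|X-X^*\|_F\le Lm/q$. From $\|Y-\widetilde X\|_F\le\|Y-X^*\|_F$ and (S.1),
$$
\|\widetilde X-X^*\|_F\le2\big(\sqrt{2q}\,\|Y-X\|+\|X-X^*\|_F\big)\le Cm^{2/3}.
$$
Therefore $q$-means returns $\Pi$ with $\|(I-\Pi)\widetilde X\|_F\le Cm^{2/3}$. The same bound follows for $X$. Now (S.6) and $r_0\ge\sqrt\ell\,n_{k_0}^{-1/3}$ give (S.5).

**Step 1.** By (S.4), $|Q_{aj}-Q_{a'j}|\le2c_0r+L|\xi_a-\xi_{a'}|$. The positions of the nodes in $U'$ are thus more than $r$ apart, and there are at most $2/r$ cells.

Fix a node $i$ of the layer. Some anchor lies within $r_0$ of $\xi_i$, and its row in $Q$ is within $c_1r$ of a row indexed by $U'$. Lemma 2 with $V=\{i\}$ gives $\operatorname{rms}(Q_{z_i\cdot}-P_{iU_t})\le Cr$. By (S.4), also $\operatorname{rms}(Q_{z_i\cdot}-P_{z_iU_t})\le Cr$. Hence (S.3) yields
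$$
d(i,z_i)\le c_2r, \tag{S.7}
$$
where $c_2$ depends only on $L$ and $\kappa$. In particular, every cell has $d$-diameter at most $2c_2r$.

**Step 2: a good split exists.** In a cell $B$, choose a maximal set of good nodes, called centers, with pairwise distances greater than $2r/\Gamma$. Their balls of radius $r/\Gamma$ are disjoint. If $\Gamma\ge2c_2+1$, these balls all lie within distance $\Gamma r$ of any one center. Applying this to the center whose small ball has the least measure shows that there are at most $\Lambda$ centers.

Assign each node of $B$ to its nearest center. If $B$ has no good node, use any node of $B$ as the only center. Good nodes are within $2r/\Gamma$ of their centers. The other nodes are within $2c_2r$, and they form at most a fraction $C\Gamma^{-2}$ of $W_1$. Let $\Pi_B^*$ be the projection of this split, and put $F_B(\Pi)=\|(I-\Pi)P_{BW_2}\|_F^2$. By (S.3),
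$$
\sum_BF_B(\Pi_B^*)\le Cm^2r^2/\Gamma^2 . \tag{S.8}
$$

**Step 2: the algorithm finds one.** Cells of size one contribute nothing. For any other cell, let $X=P_{BW_2}$, $Z=Y-X$ and $G=HXX^\top H$. Then $F_B(\Pi)=\operatorname{tr}\{(I-\Pi)G\}$. The matrix $\mathbb EZZ^\top$ is diagonal, with entries $v_i$ say, and
$$
S-XX^\top=XZ^\top+ZX^\top+(ZZ^\top-\mathbb EZZ^\top)+\operatorname{diag}\big(S_{ii}-\|Y_{i\cdot}\|^2+v_i\big).
$$
By (S.3) and (S.7), any two rows of $X$ differ in norm by at most $Cr\sqrt m$. Hence $\|HX\|\le Cr\sqrt{m|B|}$.

Suppose $S_{ii}=\langle Y_{i\cdot},Y_{i'\cdot}\rangle$. By Hoeffding's inequality, the $i$th entry of the last matrix equals $\langle X_{i\cdot},X_{i'\cdot}-X_{i\cdot}\rangle+O(\sqrt{m\ell})$, which is $O(mr)$. Multiply the display by $H$ on both sides and apply (S.1) to $HX$. For $c_3$ large,
$$
\|HSH-G\|\le\tau_B .
$$
Since $G$ is positive semidefinite, it follows that $\|\widehat G-G\|\le2\tau_B$. Weyl's inequality also gives $\omega:=\operatorname{tr}G-\operatorname{tr}\widehat G\ge0$.

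The $\Lambda$-means objective is $\widehat F(\Pi)=\operatorname{tr}\{(I-\Pi)\widehat G\}\ge0$. For every split into at most $\Lambda$ classes,
$$
|F_B(\Pi)-\widehat F(\Pi)-\omega|=|\operatorname{tr}\{\Pi(\widehat G-G)\}|\le2\Lambda\tau_B .
$$
Taking $\Pi=\Pi_B^*$ shows that both $\omega$ and $\widehat F(\Pi_B^*)$ are at most $F_B(\Pi_B^*)+2\Lambda\tau_B$. The computed split $\widehat\Pi_B$ satisfies $\widehat F(\widehat\Pi_B)\le C\widehat F(\Pi_B^*)$. Therefore
$$
F_B(\widehat\Pi_B)\le C\{F_B(\Pi_B^*)+\Lambda\tau_B\}.
$$
There are at most $2/r$ cells, and their sizes sum to $m$. By the Cauchy–Schwarz inequality and (S.2),
$$
\frac{\Lambda}{m^2}\sum_B\tau_B\le C\Big(\frac{\Lambda\sqrt\ell}{m\sqrt r}+\Lambda r\sqrt{\frac\ell m}\Big)\le Crr_0\le\frac{Cr^2}{\Gamma}.
$$
Together with (S.6) and (S.8), this proves the cost bound in (S.5). The other two bounds follow from $q\le2\Lambda/r$ and (S.2).

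**Step 3.** Fix $a$ and $a'$, write $d=d(a,a')$, and let $\delta_j=P_{aj}-P_{a'j}$ for $j\in W_1$. Let $W'$ be the union of the classes of size at least two. The rows of $M$ indexed by $W'$ sum to one, so
$$
\delta^\top M\delta=\sum_{j\in W'}\delta_j^2-\frac12\sum_{j,j'}M_{jj'}(\delta_j-\delta_{j'})^2 .
$$
Assumption 2 and the symmetry of $f_k$ give
$$
|\delta_j|\le\kappa d+Cr_0,\qquad|\delta_j-\delta_{j'}|\le2\kappa\,d(j,j')+Cr_0 .
$$
Thus the second sum is at most $Cm(\mathrm{cost}+r_0^2)$. The at most $q$ nodes outside $W'$ contribute at most $Cq(d^2+r_0^2)$ to $\|\delta\|^2$, and $q/m\le C\Gamma^{-2}$.

The matrix $M$ has zero diagonal, $\|M\|\le1$ and $\|M\|_F^2\le2q$. The Hoeffding and Hanson–Wright inequalities (Vershynin, 2018, Theorem 6.2.1) give
$$
|m\,\hat d^2(a,a')-\delta^\top M\delta|\le C\big(\|\delta\|\sqrt\ell+\sqrt{q\ell}+\ell\big)\le\frac{\|\delta\|^2}{100}+Cmr_0^2 .
$$
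By (S.3), $d^2/8-Cr_0^2\le\|\delta\|^2/m\le8d^2+Cr_0^2$. Combining these bounds with (S.5), for $\Gamma$ large,
$$
\frac{d^2}{16}-\frac{r^2}2\le\hat d^2(a,a')\le9d^2+\frac{r^2}2 . \tag{S.9}
$$
None of the constants $C$ above depends on $\Gamma$, so such a choice of $\Gamma$ is possible.

**Step 4.** By (S.9), every member of $\mathcal N_p(a)$ is within $d$-distance $5r$ of $a$. Conversely, $\mathcal N_p(a)$ contains every node of $W_p$ whose position is within $r/(5L)$ of $\xi_a$. There are at least $cmr$ such nodes. Assumption 2 and Hoeffding's inequality now give, for $\Gamma$ large,
$$
|Q'_{ab}-f_k(\xi_a,\xi_b)|\le10\kappa r+Lh(\pi)+\frac{C\sqrt\ell}{mr}\le10\kappa r+Cr_0\le c_0r .
$$
This is (S.4) for the next layer, and the induction is complete.

**The last layer.** The proof of (S.7) applies to every $i\in V_k$. By (S.4) and Assumption 2, the candidate at scale $r$ has all its entries within $(c_0+2\kappa c_2)r$ of $P^k$.

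Consider the family of matrices $(Q_{z_iz_j})$ over all scales and all maps $z$. It is independent of $A^k$ given $\xi$, and its log-cardinality is at most $Cn_k\ell$. By Lemma 2, the selected candidate has rms error at most $Cr+C\sqrt{\ell/n_k}\le Cr\le C\Gamma^{2J}r_0$. ∎

### S3. Proof of Theorem 2

Fix a source $o$ and let $Q=Q^o$, which is symmetric. For a labeling $\beta$ of $U$, define
$$
\psi(x)=\min_{a\in V_o}\Big\{\frac1{|U|}\sum_{j\in U}\big(f_v(x,\xi_j)-Q_{a\beta_j}\big)^2\Big\}^{1/2},\qquad \Phi_v(U,\beta)=\|\psi\|_{L^2[0,1]} .
$$
The function $\psi$ is $L$-Lipschitz, whatever $Q$ and $\beta$ are. Let $V$ be a node set of a layer or an overlap of two layers. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical quantile function of $(\xi_i)_{i\in V}$ is uniformly within $C\sqrt{\ell/|V|}$ of the identity. Hence, for all $\beta$ at once,
$$
\Big|\Big\{\frac1{|V|}\sum_{i\in V}\psi(\xi_i)^2\Big\}^{1/2}-\Phi_v(U,\beta)\Big|\le C\sqrt{\ell/|V|}. \tag{S.10}
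$$

Let $U$ and $V$ be two such sets contained in $V_v$. Put $\rho=\{\ell/\min(|U|,|V|)\}^{1/2}$ and $e(\alpha,\beta)=\operatorname{rms}(Q_{\alpha\beta}-P^v_{VU})$. The empirical norm in (S.10) equals $\min_\alpha e(\alpha,\beta)$. We obtain three facts.

1. For all labelings, $\Phi_v(U,\beta)\le e(\alpha,\beta)+C\rho$. By symmetry of $Q$ and $f_v$, also $\Phi_v(V,\alpha)\le e(\alpha,\beta)+C\rho$.
2. If $v\ne o$ and $\alpha$ is obtained by relabeling from $(U,\beta)$, then $e(\alpha,\beta)\le\Phi_v(U,\beta)+C\rho$. This follows from (S.10) and Lemma 2, applied to the family of all matrices $Q_{\alpha\beta}$. That family is independent of $A^v$ given $\xi$, and its log-cardinality is at most $(|U|+|V|)\ell$. The lemma holds for all subfamilies, so $\beta$ may depend on $A^v$.
3. $|\Phi_v(U,\beta)-\Phi_w(U,\beta)|\le L|\eta_v-\eta_w|$.

Facts 1 and 2 show that one relabeling increases $\Phi_v$ by at most $C\rho$, with no multiplicative loss.

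Now take a path with source $o$ and $T\ge1$, and let $U=V_o\cap V_{k_1}$. Singular value thresholding commutes with permutations of the nodes. The column mean squares of $Q-P^o$ are therefore exchangeable, and they lie in $[0,1]$. Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). With Lemma 1, it bounds their average over $U$ by $2\delta_o^2+C\ell/s_1$. Fact 1 then gives
$$
\Phi_o(U,\mathrm{id})\le C\delta_o+C\sqrt{\ell/s_1}.
$$

Let $e_t$ be the largest rms error of the fit stored in layer $k_t$ at any time from the end of round $t$ onward, and put $e_0=C\delta_o$. In round $t$, the pair $(k_{t-1},k_t)$ produces a candidate by at most three relabelings and one change of layer. All sets involved have at least $s_t$ nodes. By Facts 1–3, the error of this candidate is at most
$$
e_{t-1}+L|\eta_{k_t}-\eta_{k_{t-1}}|+C\sqrt{\ell/s_t}.
$$
The stored fit always minimizes the residual among the candidates seen so far. By Lemma 2, $e_t$ satisfies the same bound with a larger $C$. Summing over $t$ gives the claimed bound for this path.

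Selection among the sources $o\ne k$ adds at most $C\sqrt{\ell/n_k}$, again by Lemma 2. By Lemma 1, the final ball contains $P^k$. Projecting onto it cannot increase the error, and the projection has error at most $2\delta_k$, which covers $T=0$. ∎

### S4. Proof of Theorem 3

We use Theorem 2.7 of Schramm and Wein (2022), restated as Proposition 1 of Luo and Gao (2024). Let $A_e$ be conditionally independent Bernoulli variables with random means $X_e\in[1/4,3/4]$, and let $x$ be a function of these means. Every polynomial $p$ of degree at most $D$ satisfies
$$
\mathbb E\{p(A)-x\}^2\ge\mathbb Ex^2-\sum_{|S|\le D}16^{|S|}\,\operatorname{cum}\big(x,(X_e)_{e\in S}\big)^2, \tag{S.11}
$$
where $\operatorname{cum}$ denotes the joint cumulant. Luo and Gao (2024) and Even, Giraud and Verzelen (2025) apply this method to block models without revealed nodes.

**The graphon.** For part (a), recall that $\epsilon=\epsilon_k/2$. Let $q\ge4$ be a power of four with $\epsilon^{-1/2}\le q\le4\epsilon^{-1/2}$. Identify the $q$ equal subintervals of $[0,1]$ with the group $\mathbb F_2^{\log_2q}$, and let $\gamma(x)$ be the element whose interval contains $x$.

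Put $g(a)=(-1)^{a_1a_2+a_3a_4+\cdots}$. All its Fourier coefficients have modulus $q^{-1/2}$, so distinct translates of $g$ are orthogonal. Let $\varphi(x)$ be the distance from $qx$ to the nearest integer. For $0<\lambda\le\sqrt\epsilon/4$, define
$$
f(x,y,\eta)=\tfrac12+\lambda\,\varphi(x)\varphi(y)\,g\big(\gamma(x)+\gamma(y)\big)\Big(1-\frac{|\eta-\eta_k|}{\sqrt\epsilon}\Big)_+ .
$$
This function is 1-Lipschitz in each argument and takes values in $[1/4,3/4]$. We have $\max\varphi=1/2$, and $\varphi^2$ has mean $1/12$ on each subinterval. The ratio of the supremum norm to the $L^2$ norm of a nonzero difference $f_k(x,\cdot)-f_k(x',\cdot)$ is therefore $\sqrt3$ if $\gamma(x)=\gamma(x')$. Otherwise it is at most $\sqrt6$, by orthogonality. Hence Assumption 2 holds with $\kappa=3$.

Reveal the position of every node within its subinterval, and reveal $\gamma_i=\gamma(\xi_i)$ for $i\in R$. Call the nodes outside $R$ *free*. An observed pair $e=(i,j,v)$ has mean $\frac12+\lambda_eg_e$, where $g_e=g(\gamma_i+\gamma_j)$ and $\lambda_e\in[0,\lambda]$ is known. Call $e$ *active* if $\lambda_e>0$ and $e$ has a free endpoint. Active pairs occur only in layers of $\mathcal L$.

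By (2.1), each layer of $\mathcal L$ has at most $\epsilon^{-3/2}$ nodes. It shares fewer than $1/\epsilon$ nodes with each near layer outside $\mathcal L$, so it contains at most $\Delta/\epsilon$ nodes of $R$. A node belongs to at most $\Delta$ layers. Thus a free node lies in at most $\Delta\epsilon^{-3/2}$ active pairs, and at most $\Delta^2/\epsilon$ of these end in $R$. The hypothesis $\epsilon_k\ge4\Delta/n_k$ ensures that at least half of $V_k$ is free.

**Moments.** Consider a loopless multigraph with $E$ edges and independent uniform labels on its vertices. Its *rank* is the number of vertices minus the number of components. Expand each factor $g_e$ in characters. A term survives only if the frequencies sum to zero at every vertex, and there are $q^{E-\mathrm{rank}}$ such terms. Therefore
$$
\Big|\mathbb E\prod_eg_e\Big|\le q^{E/2-\mathrm{rank}} . \tag{S.12}
$$

**Cumulants.** Fix a pair $e_0$ of distinct free nodes in layer $k$. Apply (S.11) to $x=g_{e_0}$, conditionally on the revealed information. Let $C_S$ be the conditional cumulant for a set $S$ of size $\nu$.

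A cumulant vanishes when its arguments split into independent groups. So $C_S=0$ unless all pairs in $S$ are active and $S$ can be ordered so that each pair has a free endpoint that occurs in $e_0$ or in an earlier pair. In such an ordering, the other endpoint is a new free node, a new revealed node, or a node already seen. Let $\nu_1,\nu_2,\nu_3$ count these three cases.

The moment formula writes $C_S/\prod_{e\in S}\lambda_e$ as a signed sum over partitions of the $\nu+1$ factors $g_e$. Each term is a product of conditional moments, and the absolute coefficients sum to at most $(\nu+1)^{\nu+1}$.

Square one such product and average over the revealed labels. The result is a moment of a multigraph with $2(\nu+1)$ edges. In this multigraph, every conditional moment has its own copies of the free nodes, and the revealed nodes are shared. Identifying vertices cannot increase the rank. The rank is therefore at least that of two copies of the multigraph formed by $e_0$ and $S$, glued along the revealed nodes. That graph has $2(\nu_1+2)+\nu_2$ vertices and at most two components, so its rank is at least $2\nu_1+\nu_2+2$. By (S.12) and Minkowski's inequality,
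$$
\mathbb E\,C_S^2\le(\nu+1)^{2\nu+2}\lambda^{2\nu}q^{\nu+1-(2\nu_1+\nu_2+2)}=\frac{(\nu+1)^{2\nu+2}}q\Big(\frac{\lambda^2}q\Big)^{\nu_1}(\lambda^2)^{\nu_2}(\lambda^2q)^{\nu_3}.
$$

Now sum over $S$ by building it one pair at a time. There are at most $D+2$ choices for the free endpoint already seen. In the three cases there are then at most $\Delta\epsilon^{-3/2}$, $\Delta^2/\epsilon$ and $(D+2)\Delta$ choices for the pair. Since $(\nu+1)^2\le4^\nu$,
$$
\mathbb E\sum_{|S|\le D}16^{|S|}C_S^2\le\frac1q\sum_{\nu\ge0}\theta^\nu ,
$$
where
$$
\theta=64(D+1)^2(D+2)\lambda^2\Big\{\frac{\Delta\epsilon^{-3/2}}q+\frac{\Delta^2}\epsilon+(D+2)\Delta q\Big\}\le\frac{CD^4\Delta^2\lambda^2}{\epsilon}.
$$
Choose $\lambda^2=c\epsilon/(\Delta^2D^4)$ so that $\theta\le1/2$. The sum is then at most $1/2$, while $x^2=1$. By (S.11), the mean squared error for the entry $e_0$ is at least $\mathbb E\lambda_{e_0}^2/2=\lambda^2/288$. Pairs of distinct free nodes make up at least one eighth of the entries of $P^k$. This proves (a).

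**Part (b).** Repeat the argument with $\epsilon=n^{-2/3}$ and $R=\emptyset$. An ordered set $S$ as above with $|S|\le D$ uses only layers within distance $D$ of $k$. Hence at most $\Delta n=\Delta\epsilon^{-3/2}$ choices are available for each new pair, which is all that the count requires.

**Part (c).** Take $q=2$ in the definition of $\varphi$, and let $\sigma(x)=\pm1$ on the two halves of $[0,1]$. Put
$$
f=\tfrac12+\lambda\,\varphi(x)\varphi(y)\sigma(x)\sigma(y),\qquad\lambda^2=1/(4n_*).
$$
Both assumptions hold. Fix a node $i$ as in the statement, and reveal all latent information except $\sigma(\xi_i)$. Changing this sign moves at most $n_*$ Bernoulli means, each by at most $\lambda/2$. The Kullback–Leibler divergence between the two laws is at most $(16/3)n_*\lambda^2/4=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

For each $j\ne i$ in $V_k$, the Bayes risk for $P^k_{ij}$ is therefore at least $\lambda^2\,\mathbb E\{\varphi(\xi_i)^2\varphi(\xi_j)^2\}/2=\lambda^2/288$. Averaging over $i$ and $j$ proves (c). ∎
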